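\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\n}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\Large\textbf{Weak L\"uders' rule, symmetric distances,\\[1mm] and the types of $W^*$-algebras}}\\[3mm]
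{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent The weak L\"uders rule for a projective measurement with finitely many outcomes was derived by Herbut from constrained minimisation of the Hilbert--Schmidt distance, and by Kostecki, for normal states over any $W^*$-algebra, from constrained minimisation of the nonsymmetric Araki distance. We ask when a symmetric distance can have the L\"uders state as its unique minimiser. We prove that a norm continuous one exists if and only if the algebra is of type I. On the $L_p$ densities of a type II$_1$ factor, an $L_p$-continuous one exists if and only if $p\geq2$. If no continuity is required, a factor with separable predual has such a distance if and only if it is not of type III. For such factors of type III$_\lambda$, $0<\lambda\leq1$, the obstruction consists of ten states and ten measurements. More generally, a factor with separable predual has a finite obstruction exactly when its flow of weights has an invariant normal state.
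\end{abstract}

\section{Introduction}
A nonselective measurement of projections $P_1,\ldots,P_n$ changes a quantum state $\psi$ into $\sum_iP_i\psi P_i$. This prescription, the weak L\"uders rule, can be derived from a principle of minimal change: one minimises a distance from $\psi$ over the states that commute with all $P_i$. Herbut \cite{Herbut} used the Hilbert--Schmidt distance of density operators, which is a metric, but requires a trace. Kostecki \cite{Kostecki} used the Araki distance (relative entropy), which is defined for normal states over every $W^*$-algebra, but is not symmetric. Is the loss of symmetry necessary at this level of generality? Section 5 of \cite{Kostecki} suggests that it is not, since it asserts that the symmetric distance $D_{1/2}$, also defined over every $W^*$-algebra, leads to the same rule. That assertion fails already for a qubit (Remark \ref{hellinger}). The question is then whether some other symmetric distance can take its place.

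We show that the answer depends on the Murray--von Neumann type. In Section \ref{continuous.section} we prove that the weak L\"uders rule minimises a norm continuous symmetric distance if and only if the algebra is of type I (Theorem \ref{typeI}). The counterexample also shows that Herbut's exponent is optimal: on the $L_p$ densities of a type II$_1$ factor, an $L_p$-continuous symmetric distance with this property exists if and only if $p\geq2$ (Theorem \ref{threshold}).

In Section \ref{arbitrary.section} we drop continuity, and require only that the L\"uders state be the unique minimiser. For a factor with separable predual, this can be achieved by a symmetric distance if and only if the factor is not of type III (Theorem \ref{typeIII}). If its type is III$_\lambda$ with $0<\lambda\leq1$, we construct a cycle of ten faithful states, each of which would have to be strictly closer to its successor than to its predecessor. A finite obstruction exists precisely when the flow of weights has an invariant normal state (Theorem \ref{cycles}). Some factors of type III$_0$ have no such state, and we treat this type by means of an uncountable obstruction. Thus, for factors with separable predual, there is a continuous metric in type I, there is a metric but no continuous symmetric distance in type II, and there is no symmetric distance in type III.

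The negative results use no triangle inequality, convexity, unitary invariance, or monotonicity under channels. They start from two elementary classical examples, given in Section \ref{classical.section}. Section \ref{math.section} collects the operator algebraic background, and Section \ref{discussion.section} discusses the meaning and the limits of the results.

\medskip\noindent\textbf{History of the problem.} After Herbut's paper, Hadjisavvas \cite{Hadjisavvas} derived the selective (strong) rule for pure states from the trace distance, and Raggio \cite{Raggio} derived it for mixed states from the Bures distance. Diu \cite{Diu1,Diu2} showed that Hadjisavvas' derivation fails for mixed states, and extended this conclusion to a family of metrical distances. The entropic derivation of the weak rule is given in \cite{Kostecki} and, in finite dimension, by Hellmann, Kami\'nski and Kostecki \cite{HKK}. The pythagorean identity behind it is a case of Petz's conditional expectation property \cite[Theorem 5.15]{OP}. See \cite{FW} for a recent summary of derivations of L\"uders' rule, and \cite{AT} for recent results on Bures projections. The minimisation results in these works concern particular distances or families of distances.

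Results about whole classes of distances assume more structure than we do. Among sufficiently regular pointwise loss functions, conditional expectation minimises only the Bregman ones, and the only symmetric ones among those are quadratic \cite{Savage,BGW}. This is the closest classical precedent of Theorem \ref{threshold}, but it concerns only integrals of a pointwise loss. The characterisations of quantum relative entropy in \cite{WGE,Longo} assume monotonicity together with additivity or a chain rule. We are not aware of an earlier result that excludes all symmetric distances, or that relates their existence to the type of the algebra.

Two of our tools come from decision theory. Testing for a symmetric distance by looking for cycles is the method of Lehmann, Magidor and Schlechta \cite{LMS}, and excluding a real valued representation by means of uncountably many disjoint intervals is Debreu's argument \cite{Debreu}. The condition on the flow of weights was studied by Haagerup and Musat \cite{HM}, whose embedding theorem we use. It also characterises the factors that have an embezzling state \cite{LSWW}.

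\section{Jeffrey's rule and averaging: two classical examples}\label{classical.section}
Let $p$ be a strictly positive probability vector on a finite set, and let $B$ be a nonempty proper subset. \df{Jeffrey's rule}, with a new probability $\lambda$ for $B$, multiplies $p$ by $\lambda/p(B)$ on $B$ and by $(1-\lambda)/(1-p(B))$ outside $B$. Suppose that two agents take turns, each using this rule to adopt the other's probability of some event. Our first example shows that they can move in a circle.

\begin{proposition}\label{classical.cycle}
There are ten distinct strictly positive probability vectors $p_k$, $k\in\ZZ_{10}$, on the set $\ZZ_{10}$, with entries in $\frac1{6975}\NN$, and subsets $B_k\subseteq\ZZ_{10}$, such that $p_{k+1}$ is obtained from $p_{k-1}$ by Jeffrey's rule with $B=B_k$ and $\lambda=p_k(B_k)$.
\end{proposition}

\begin{proof}
Define $z:\ZZ_{10}\to\NN$ by the table
\[
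\begin{array}{c|cccccccccc}
j&0&1&2&3&4&5&6&7&8&9\\\hline
z(j)&284&4&1136&16&4544&64&568&256&71&32\\
z(j+1)/z(j-1)&1/8&4&4&4&4&1/8&4&1/8&1/8&4
\end{array}
\]
The sum of $z$ is $6975$. The last row is constant on $B=\{0,5,7,8\}$ and on its complement, and
\begin{equation}
\sum_{j\in B}z(j)=284+64+256+71=675=4+568+71+32=\sum_{j\in B}z(j+1).
\end{equation}
Put $p_k(x)=z(x+k)/6975$ and $B_k=B-k$. Then $p_{k+1}/p_{k-1}$ is constant on $B_k$ and on its complement, and $p_{k+1}(B_k)=p_k(B_k)$.
\end{proof}

The second example shows that repeated averaging can amplify an arbitrarily small disagreement to a fixed one. We write $|A|$ for Lebesgue measure and ignore null sets.

\begin{definition}
A subset of $\RR$ is \df{simple} if it is a finite union of bounded intervals with rational endpoints. A \df{step function} takes finitely many values, each on a simple set. Let $(f,g)$ be a pair of functions on an interval. Choose finitely many disjoint simple sets, called \df{blocks}, on each of which $g$ is constant and $f$ is a step function. The corresponding \df{$g$-move} leaves $f$ unchanged, replaces $g$ on each block by the mean value of $f$ over that block, and replaces $g$ by $f$ outside the blocks. An \df{$f$-move} is defined in the same way, with the roles of $f$ and $g$ exchanged.
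\end{definition}

\begin{lemma}\label{stage}
Let $1<p<2$. There are numbers $a\in(0,1)$ and $m\in\mathbb{Q}$ with $ma^p>1$, disjoint simple sets $I$ and $Y$ with $|I|=1$, and step functions $w,f',g':Y\to[0,1]$ such that:
\begin{enumerate}
\item[a)] a finite sequence of moves, with blocks in $I\cup Y$ and beginning with a $g$-move, takes any pair equal to $(1,0)$ on $I$ and to $(w,w)$ on $Y$ to a pair equal to $(1,1)$ on $I$ and to $(f',g')$ on $Y$;
\item[b)] $(f',g')=(a,0)$ on a simple set $I'\subseteq Y$ with $|I'|=m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a rational $q\in(0,1)$ and $J\in\NN$, and put $c_j=q^{-j}-q^{1-j}$. Start with a set $A_0=I$ of measure $1$, on which $(f,g)=(1,0)$. For $j=1,\ldots,J$ adjoin disjoint simple sets
\begin{equation}
A_j,\ \text{of measure }c_j,\ \text{carrying }(0,0),\qquad
A_j',\ \text{of measure }q^{1-j},\ \text{carrying }(q^j,q^j).
\end{equation}
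The mean of $f$ over $B_j:=A_0\cup\ldots\cup A_j$ is $q^j$, and its mean over $A_j\cup A_j'$ is $q^{j+1}$. For $j=J,J-1,\ldots,0$ apply the $g$-move with blocks $B_j$ and $A_i\cup A_i'$, $i>j$. The first move is allowed because $g=0$ on $B_J$. After the move with index $j\geq1$ we have $g=q^j$ on $B_j\cup A_j'$ and $g=q^{i+1}$ on $A_i\cup A_i'$ for $i>j$, so the next move is allowed too. At the end $A_0$ carries $(1,1)$, while $A_j$ carries $(0,q^{j+1})$ for $j\geq1$. We call this procedure a round, with input $A_0$ and outputs $A_1,\ldots,A_J$.

A round remains valid if all measures are multiplied by a positive rational number, all values are multiplied by a positive number, or $f$ and $g$ are exchanged. We can therefore use every output as the input of a new round, with its own adjoined sets, and run these rounds simultaneously by $J+1$ $f$-moves. Continue in this way, alternating between $f$ and $g$. A move does not alter points outside the blocks at which $f=g$. Hence $I$ keeps the value $(1,1)$, and all adjoined sets may be present from the beginning.

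After an even number $n$ of generations, the last outputs that carry $(q^l,0)$ have total measure $m_l$, where
\begin{equation}
\sum_lm_lx^l=C(x)^n,\qquad C(x):=\sum_{j=1}^Jc_jx^{j+1}.
\end{equation}
We have
\begin{equation}\label{hardy}
\lim_{q\to1}\lim_{J\to\infty}C(q^p)=\lim_{q\to1}\frac{(1-q)q^{2p-1}}{1-q^{p-1}}=\frac1{p-1}>1.
\end{equation}
Choose $q$ and $J$ with $C(q^p)>1$, and then an even $n$ with $C(q^p)^n>nJ$. At most $nJ$ coefficients $m_l$ are nonzero, so $m_lq^{pl}>1$ for some $l>0$. Put $a=q^l$ and $m=m_l$. Let $Y$ be the union of all adjoined sets, $(w,w)$ the initial pair on $Y$, and $(f',g')$ the final one.
\end{proof}

\begin{remark}
The averages over $B_j$ are a discrete form of Hardy's operator $H$. The threshold $p=2$ in \eqref{hardy} reflects the known fact that $H-\II$ is an isometry of $L_2(0,\infty)$ \cite{BHS}.
\end{remark}

\begin{proposition}\label{classical.chain}
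Let $1\leq p<2$. There are probability densities $f_k,g_k$, $k\geq1$, and $w$ in $L_p[0,1]$ such that $f_1\neq g_1$, each pair $(f_k,g_k)$ is obtained from $(f_{k+1},g_{k+1})$ by finitely many moves, and both $f_k$ and $g_k$ converge to $w$ in $L_p[0,1]$.
\end{proposition}

\begin{proof}
We may assume $p>1$, and take the data from Lemma \ref{stage}. Since $m>1$, for a small rational $\varepsilon>0$ there are disjoint simple sets $Y_k\subseteq[0,1]$, $k\geq1$, with $|Y_k|=\varepsilon m^{-k}|Y|$. Place on $Y_k$ rescaled copies of $w,f',g'$, with values multiplied by $a^{-k}$. Extended by zero, they define three functions on $[0,1]$, which we denote by the same letters. These belong to $L_p$, because $\sum_k(ma^p)^{-k}<\infty$. Put
\begin{equation}
(f_k,g_k):=\begin{cases}(w,w)&\text{on }Y_j,\ j<k,\\(f',g')&\text{on }Y_k,\\(f',f')&\text{on }Y_j,\ j>k,\end{cases}
\end{equation}
and $(f_k,g_k):=(0,0)$ elsewhere. Then $f_1\neq g_1$, and $f_k,g_k\to w$ in $L_p$ by dominated convergence.

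The copy of $I'$ in $Y_{k+1}$ has measure $\varepsilon m^{-k}$, and $(f_{k+1},g_{k+1})=(a^{-k},0)$ on it. So it can serve as the set $I$ for $Y_k$. The moves of Lemma \ref{stage} then produce $(f',g')$ on $Y_k$ and $(f',f')$ on this copy of $I'$. The first of them is a $g$-move, so it produces $(f',f')$ on the rest of $Y_{k+1}$. Nothing else changes, and the result is $(f_k,g_k)$.

A move leaves one function unchanged, and makes the two integrals equal. Every pair $(f_k,g_k)$ is the result of a move, so all functions that occur have the same positive integral. It remains to divide them by it.
\end{proof}

\section{Quantum distances and the structure of $W^*$-algebras}\label{math.section}
\subsection{States and measurements}
Let $\N$ be a $W^*$-algebra with predual $\N_\star$. A \df{state} will always mean an element of the set $\N^+_{\star1}$ of normalised positive normal functionals. For $\phi\in\N_\star$ and $x,y\in\N$ we write $x\phi y:=\phi(y\,\cdot\,x)$. Positive functionals are \df{orthogonal} if their supports are. They are \df{equivalent}, written $\chi\sim\chi'$, if $\chi'=v\chi v^*$ for some $v\in\N$ with $v^*v=\supp\chi$. The \df{centraliser} of a faithful state $\omega$ is the algebra $\{x\in\N\mid x\omega=\omega x\}$.

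\begin{definition}
A \df{measurement} is a finite family $P=(P_1,\ldots,P_n)$ of mutually orthogonal projections in $\N$ with sum $\II$. The \df{weak L\"uders rule} and the corresponding constraint set are
\begin{equation}
E_P\psi:=\sum_{i=1}^nP_i\psi P_i,\qquad
\Q_P:=\{\phi\in\N^+_{\star1}\mid P_i\phi=\phi P_i\ \forall i\}=\{\phi\in\N^+_{\star1}\mid E_P\phi=\phi\}.
\end{equation}
\end{definition}

If $\zeta$ is a primitive $n$-th root of unity and $U=\sum_j\zeta^jP_j$, then
\begin{equation}\label{twirl}
E_P\psi=\frac1n\sum_{k=0}^{n-1}U^k\psi U^{-k}.
\end{equation}
In particular $\psi\leq nE_P\psi$. We denote the Araki distance by $D_1$. For density matrices it is $D_1(a,b)=\tr(a\log a-a\log b)$. It satisfies \cite{OP,Kostecki}
\begin{equation}\label{pythagoras}
D_1(\psi,E_P\psi)\leq\log n,\qquad
D_1(\psi,\phi)=D_1(\psi,E_P\psi)+D_1(E_P\psi,\phi)\quad\forall\phi\in\Q_P.
\end{equation}

All measurements in our counterexamples come from the familiar dephasing in a Fourier basis.

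\begin{lemma}\label{fourier}
Let $\chi_1,\ldots,\chi_n\in\N_\star^+$ be equivalent and mutually orthogonal. There are mutually orthogonal projections $P_1,\ldots,P_n$, with sum $\sum_j\supp\chi_j$, such that
\begin{equation}
\sum_kP_k\chi_jP_k=\frac1n\sum_l\chi_l\qquad\forall j.
\end{equation}
\end{lemma}

\begin{proof}
Write $\chi_j=v_j\chi_1v_j^*$ with $v_j^*v_l=\delta_{jl}\supp\chi_1$. Put $w_k=n^{-1/2}\sum_j\zeta^{kj}v_j$ and $P_k=w_kw_k^*$. Then $w_k^*w_l=\delta_{kl}\supp\chi_1$, $\sum_kP_k=\sum_jv_jv_j^*$, and $P_kv_j=n^{-1/2}\zeta^{-kj}w_k$. Hence
$\sum_kP_k\chi_jP_k=\frac1n\sum_kw_k\chi_1w_k^*=\frac1n\sum_lv_l\chi_1v_l^*$.
\end{proof}

\begin{definition}
Take finitely many families as in Lemma \ref{fourier}, with all their members mutually orthogonal. The projections provided by the lemma, together with the complement of their sum, form the \df{averaging measurement} of these families.
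\end{definition}

If a state is a linear combination of members of the families, plus a remainder orthogonal to all of them, then the averaging measurement replaces the coefficients within each family by their mean, and leaves the remainder unchanged.

\subsection{Results from structure theory}
We will use the following known results. See \cite{Takesaki} for the terminology.
\begin{enumerate}
\item[(S1)] A $\sigma$-finite $W^*$-algebra with no type I summand has a faithful state whose centraliser is of type II$_1$ \cite[Theorem 11.1]{HS}.

\item[(S2)] Let $\tau$ be a faithful normal semifinite trace on $\N$, and let $a,b\in L_1(\N,\tau)^+$. There is a positive measure $\nu_{a,b}$ on $[0,\infty)^2\setminus\{0\}$ with $\nu_{a,b}(A\times B)=\tau(1_A(a)1_B(b))$ whenever one of the Borel sets $A,B$ is bounded away from $0$ \cite[Proposition I.1]{Connes76}. For states, Araki's definition reads $D_1(a,b)=\int(x\log(x/y)-x+y)\,\dd\nu_{a,b}$.

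\item[(S3)] The core $\widetilde\N\supseteq\N$ has a faithful normal semifinite trace $\widetilde\tau$ and a dual action $(\vartheta_s)_{s\in\RR}$ with $\widetilde\tau\circ\vartheta_s=\ee^{-s}\widetilde\tau$. The restriction of $\vartheta$ to the centre of $\widetilde\N$ is the \df{flow of weights}. There is an injective positive $\N$-bimodule map $\phi\mapsto h_\phi$ from $\N_\star$ to the $*$-algebra of $\widetilde\tau$-measurable operators, and for every state $\phi$
\begin{equation}\label{haagerup}
\vartheta_s(h_\phi)=\ee^{-s}h_\phi,\qquad\widetilde\tau(1_{(r,\infty)}(h_\phi))=1/r,\qquad\mu_t(h_\phi)=1/t,
\end{equation}
where $\mu_t$ denotes the generalised singular numbers \cite{Terp,FK}.

\item[(S4)] If the flow of weights of a factor with separable predual has an invariant normal state, then the factor is of type III and contains the hyperfinite type III$_1$ factor $R_\infty$ as the range of a normal conditional expectation \cite[Section 3]{HM}. An invariant normal state exists for all factors of type III$_\lambda$, $0<\lambda\leq1$, and for some, but not all, factors of type III$_0$ \cite{HM,LSWW}.

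\item[(S5)] A type III$_0$ factor with separable predual is a crossed product $\N_0\rtimes_\theta\ZZ$. Here $\N_0$ is of type II$_\infty$, its centre $L_\infty(X,\mu)$ has no atoms, $\theta$ is ergodic on the centre, and a faithful normal semifinite trace $\tau$ on $\N_0$ satisfies $\tau\circ\theta=\tau(\rho\,\cdot)$, where $\rho$ is central and $0<\rho\leq\lambda_0$ for a constant $\lambda_0<1$ \cite[Th\'eor\`eme 5.3.1]{Connes73}.

\item[(S6)] Given two rationally independent positive numbers, every free Borel flow on a standard Borel space has a Borel cross section that cuts each orbit into intervals of these two lengths \cite{Slutsky}. This extends theorems of Rudolph and Krengel.
\end{enumerate}

\subsection{Symmetric distances}
As in \cite{Kostecki}, a \df{distance} on a set is a function $d$ of two variables, with values in $[0,\infty]$, that vanishes exactly on the diagonal. It is \df{symmetric} if $d(\phi,\psi)=d(\psi,\phi)$ for all $\phi,\psi$.

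\begin{definition}
A symmetric distance $d$ on $\N^+_{\star1}$, or on a subset invariant under all $E_P$, \df{admits} the weak L\"uders rule if
\begin{equation}\label{admits}
d(\psi,E_P\psi)\leq d(\psi,\phi)
\end{equation}
for all measurements $P$ and all $\psi,\phi$ in its domain with $\phi\in\Q_P$. It \df{yields} this rule if, in addition, \eqref{admits} is strict whenever $\phi\neq E_P\psi$.
\end{definition}

In the terminology of \cite{Kostecki}, $d$ yields the rule if and only if every $E_P$ is the entropic projection onto $\Q_P$ determined by $d$.

\begin{definition}
If $\phi\in\Q_P$, the passage from the unordered pair $\{\psi,\phi\}$ to $\{\psi,E_P\psi\}$ is called a \df{step} with \df{pivot} $\psi$. It is \df{proper} if $\phi\neq E_P\psi$.
\end{definition}

A distance that admits the rule cannot increase in a step, and a distance that yields it decreases in every proper step. Symmetry is used only to allow either member of a pair to be the next pivot.

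\section{Minimisation of continuous symmetric distances}\label{continuous.section}
\begin{lemma}\label{lifting}
Let $e\in\N$ be a projection, and let $\omega$ be a faithful state on $e\N e$, regarded as a state on $\N$, whose centraliser is of type II$_1$. There is a unital embedding of $L_\infty[0,1]$ into this centraliser such that $f\mapsto f\omega$ extends to a positive isometry $L_1[0,1]\to\N_\star$, which turns every move between pairs of probability densities into a step.
\end{lemma}

\begin{proof}
The centraliser contains a unital copy $R$ of the hyperfinite type II$_1$ factor, on which $\omega$ is the trace. Embed $L_\infty[0,1]$ in $R$ so that $\omega$ becomes the Lebesgue integral. The map $f\mapsto f\omega$ is positive and $(f\omega)(g)=\int fg$, so it is an isometry for the $L_1$ norm. If $|A|=|A'|$, then $1_A$ and $1_{A'}$ are equivalent in $R$. Since $R$ commutes with $\omega$, this gives $1_A\omega\sim1_{A'}\omega$.

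Consider a $g$-move. Cut each block into intervals $A$ of equal length on which $f$ is constant, and let the functionals $1_A\omega$ belonging to one block form one family. The averaging measurement $P$ of these families fixes $g\omega$, and $E_P(f\omega)=g_{\mathrm{new}}\omega$, where $g_{\mathrm{new}}$ is the result of the move. The same argument applies to $f$-moves.
\end{proof}

\begin{theorem}\label{typeI}
For a $W^*$-algebra $\N$ the following conditions are equivalent:
\begin{enumerate}
\item[a)] $\N$ is of type I;
\item[b)] some norm continuous metric on $\N^+_{\star1}$ yields the weak L\"uders rule;
\item[c)] some symmetric distance $d$ on $\N^+_{\star1}$ admits the weak L\"uders rule and satisfies $d(\phi_k,\psi_k)\to0$ whenever $\phi_k$ and $\psi_k$ converge in norm to the same state.
\end{enumerate}
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). We integrate Herbut's distance over the centre. The algebra $\N$ is a direct sum of algebras $L_\infty(X_i,\mu_i)\bar\otimes\mathfrak{B}(\mathcal{H}_i)$, so its states are integrable fields $a(x)$ of positive trace class operators over the disjoint union $(X,\mu)$ of these measure spaces. Put
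\begin{equation}
d(a,b):=\int_X\n{a(x)-b(x)}_2\,\dd\mu(x),
\end{equation}
where $\n{\cdot}_2$ is the Hilbert--Schmidt norm. This is a metric dominated by the norm of $\N_\star$. The map $E_P$ is idempotent, and it is symmetric for the fibrewise Hilbert--Schmidt inner product, since that product is given by the centre valued trace. So for $b\in\Q_P$ we have, almost everywhere,
\begin{equation}\label{HS.pythagoras}
\n{a-b}_2^2=\n{a-E_Pa}_2^2+\n{E_Pa-b}_2^2.
\end{equation}
Taking square roots and integrating gives $d(a,b)>d(a,E_Pa)$ unless $b=E_Pa$.

b) $\Rightarrow$ c) is clear.

c) $\Rightarrow$ a). If $\N$ is not of type I, choose a nonzero $\sigma$-finite projection $e$ orthogonal to its type I summand. Then $e\N e$ has no type I summand, and (S1) provides a state $\omega$ as in Lemma \ref{lifting}. Take the densities of Proposition \ref{classical.chain} with $p=1$. Finitely many steps lead from $\{f_k\omega,g_k\omega\}$ to $\{f_1\omega,g_1\omega\}$, so
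\begin{equation}\label{lower.bound}
d(f_k\omega,g_k\omega)\geq d(f_1\omega,g_1\omega)>0\qquad\forall k.
\end{equation}
But $f_k\omega$ and $g_k\omega$ both converge in norm to $w\omega$, which contradicts c).
\end{proof}

\begin{theorem}\label{threshold}
Let $\N$ be a type II$_1$ factor with tracial state $\tau$, let $1\leq p\leq\infty$, and let $\mathcal{M}_p$ be the set of states with density in $L_p(\N,\tau)$. If $p\geq2$, then an $L_p$-continuous metric on $\mathcal{M}_p$ yields the weak L\"uders rule. If $p<2$, then no $L_p$-continuous symmetric distance on $\mathcal{M}_p$ admits it.
\end{theorem}

\begin{proof}
For $p\geq2$ use the metric of $L_2(\N,\tau)$, on which $E_P$ is an orthogonal projection. For $p<2$ apply Lemma \ref{lifting} with $\omega=\tau$. The embedding preserves $L_p$ norms, so the densities of Proposition \ref{classical.chain} satisfy \eqref{lower.bound} and have a common limit in $\mathcal{M}_p$.
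\end{proof}

\begin{remark}\label{hellinger}
The Proposition in Section 5 of \cite{Kostecki} states that $D_{1/2}(a,b)=2\n{a^{1/2}-b^{1/2}}_2^2$ yields the weak L\"uders rule. Its proof applies Herbut's theorem to the Hilbert--Schmidt distance of the square roots, whereas that theorem concerns the density operators themselves. For
\begin{equation}
a=\frac17\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad a^{1/2}=\frac1{\sqrt7}\begin{pmatrix}2&1\\1&1\end{pmatrix},
\end{equation}
the $D_{1/2}$-closest diagonal state $\operatorname{diag}(s_1,s_2)$ maximises $2\sqrt{s_1}+\sqrt{s_2}$. It is $\operatorname{diag}(4/5,1/5)$, while the L\"uders state is $\operatorname{diag}(5/7,2/7)$. By Theorem \ref{typeI}, outside type I no other continuous symmetric distance can repair the statement. The derivation from the Araki distance is not affected.
\end{remark}

\section{Minimisation of arbitrary symmetric distances}\label{arbitrary.section}
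The discrete metric admits the weak L\"uders rule over any algebra. So, in the absence of continuity, the question is whether a symmetric distance can yield it. We begin with the positive result.

\begin{proposition}\label{semifinite}
If $\N$ is semifinite, then some metric on $\N^+_{\star1}$ yields the weak L\"uders rule.
\end{proposition}

\begin{proof}
Identify states with their densities for a faithful normal semifinite trace $\tau$. For a convex function $F$ on $[0,\infty)$ with locally Lipschitz derivative and $F(0)=F'(0)=0$, use (S2) to define
\begin{equation}
\ell_F(x,y):=F(x)-F(y)-F'(y)(x-y)=\int_y^x(x-t)F''(t)\,\dd t,\qquad B_F(a,b):=\int\ell_F\,\dd\nu_{a,b}\geq0.
\end{equation}
If $F'$ is bounded, then $B_F(a,b)=\tau(F(a)-F(b)-F'(b)(a-b))<\infty$. For $b\in\Q_P$ both $F'(b)$ and $F'(E_Pa)$ commute with all $P_i$, so in this case
\begin{equation}\label{bregman}
B_F(a,E_Pa)=\tau(F(a))-\tau(F(E_Pa)),\qquad B_F(a,b)=B_F(a,E_Pa)+B_F(E_Pa,b).
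\end{equation}

From now on let $F(x)=x-\log(1+x)$ and $\Phi(x)=(1+x)\log(1+x)-x$. If $B_F(a,b)=0$, then $\nu_{a,b}$ is concentrated on the diagonal, so $\n{a^{1/2}-b^{1/2}}_2^2=\int(\sqrt x-\sqrt y)^2\,\dd\nu_{a,b}=0$ and $a=b$. Direct calculation gives $\ell_F(y,x)=\ell_\Phi(x,y)/(1+x)$, and $\Phi''(t)\leq1/t$. Hence, by (S2) and \eqref{pythagoras},
\begin{equation}\label{reverse}
B_F(E_Pa,a)\leq B_\Phi(a,E_Pa)\leq D_1(a,E_Pa)<\infty.
\end{equation}

The quantity $\tau(\Phi(a))$ may be infinite, so we regularise it. Define $\Phi_k$ by $\Phi_k(0)=\Phi_k'(0)=0$ and $\Phi_k''=1_{[0,k]}\Phi''$. Choose a linear functional $L$ on the space of all real sequences that extends the limit, and put $G(a):=L((\tau(\Phi_k(a)))_{k\in\NN})$. By \eqref{bregman} for $\Phi_k$ and monotone convergence,
\begin{equation}\label{potential}
G(a)-G(E_Pa)=\lim_kB_{\Phi_k}(a,E_Pa)=B_\Phi(a,E_Pa).
\end{equation}
Let $K(a,b):=G(a)+B_F(a,b)$. For $b\in\Q_P$ with $b\neq E_Pa$, formulas \eqref{bregman}--\eqref{potential} give
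\begin{equation}\label{K}
K(E_Pa,a)\leq G(a)\leq K(a,E_Pa)<K(a,b).
\end{equation}
Fix an increasing bijection $\kappa:\RR\to(1,2)$. Put $d(a,a):=0$, and $d(a,b):=\kappa(\max\{K(a,b),K(b,a)\})$ for $a\neq b$. This is a metric, because its nonzero values lie in $(1,2)$. If $a\in\Q_P$, then $E_Pa=a$ is the unique minimiser. If $a\notin\Q_P$, the same conclusion follows from \eqref{K}.
\end{proof}

\begin{remark}
The moves of Section \ref{classical.section} require the updated density to be constant on each block, while Jeffrey's rule does not. In type III this restriction can disappear, because a state can be an average of orthogonal copies of itself. The next lemma extracts such a state from the theorem of Haagerup and Musat. The lemma after it will provide the converse in Theorem \ref{cycles}.
\end{remark}

\begin{lemma}\label{stable}
Let $\N$ be a factor with separable predual whose flow of weights has an invariant normal state. There is a faithful state $\omega$ that, for every $m\in\NN$, is the arithmetic mean of $m$ mutually orthogonal states equivalent to $\omega$.
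\end{lemma}

\begin{proof}
Realise $R_\infty$ as the tensor product of the Powers factors $R_{1/m}$, $m\geq2$, with the product state $\omega$. Its centraliser is a type II$_1$ factor: it contains the unitaries that permute finitely many identical tensor factors, and only scalars commute with all of them. For each $m\geq2$ a matrix unit $v_0\neq0$ satisfies $v_0\omega=m\,\omega v_0$.

Let $e$ be a projection in the centraliser with $\omega(e)=1/m$. Within the centraliser, cut both $\II$ and $e$ into $k$ equal parts, where $1/k\leq\omega(v_0^*v_0)$. Composing $v_0$ on both sides with partial isometries from the centraliser maps each part of $\II$ onto the corresponding part of $e$. The sum of these maps is an isometry $v$ with $vv^*=e$ and $v\omega=m\,\omega v$. Thus $m\,\omega e=v\omega v^*\sim\omega$. Taking $m$ orthogonal projections $e$ proves the claim for $R_\infty$.

Composition with the conditional expectation from (S4) preserves these identities. The property is also preserved by equivalence, and in a $\sigma$-finite type III factor every state is equivalent to a faithful one.
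\end{proof}

\begin{lemma}\label{flux}
Let $\N$ be a $W^*$-algebra, and suppose that a state satisfies $\phi=\sum_{i=1}^n\lambda_iu_i\phi u_i^*$, where $\lambda_i>0$, the $u_i\in\N$ are unitary, and $u_i\phi u_i^*\neq\phi$ for some $i$. Then the flow of weights of $\N$ has an invariant normal state.
\end{lemma}

\begin{proof}
Put $h=h_\phi$ and $h_i=u_ihu_i^*$. Then $\sum_i\lambda_i=1$ and $\sum_i\lambda_ih_i=h$. For $t>0$ let
\begin{equation}
A_t:=\sum_i\lambda_i\,t^2(t+h_i)^{-1}-t^2(t+h)^{-1}\in\widetilde\N.
\end{equation}
Write $R=(1+h)^{-1}$ and $R_i=(1+h_i)^{-1}$. In the algebra of measurable operators we have $R_i=R-R(h_i-h)R+R(h_i-h)R_i(h_i-h)R$, and therefore
\begin{equation}
A_1=\sum_i\lambda_iR(h_i-h)R_i(h_i-h)R.
\end{equation}
Every summand is positive. At least one is nonzero, since $R$ and $R_i$ are invertible in that algebra and some $h_i$ differs from $h$. By \eqref{haagerup} and the inequalities $\mu_{s+t}(x+y)\leq\mu_s(x)+\mu_t(y)$ and $\mu_{s+t}(xy)\leq\mu_s(x)\mu_t(y)$ \cite{FK}, we have $\mu_t(A_1)=O(t^{-2})$. As $A_1$ is bounded, $0<\widetilde\tau(A_1)=\int_0^\infty\mu_t(A_1)\,\dd t<\infty$.

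Next,
\begin{equation}
A_t-A_1=\sum_i\lambda_iu_ig_t(h)u_i^*-g_t(h),\qquad g_t(r):=\frac{(1-t)r^2}{(t+r)(1+r)}.
\end{equation}
By \eqref{haagerup}, $\widetilde\tau(|g_t(h)|)=\int_0^\infty|g_t(r)|r^{-2}\,\dd r<\infty$. So $A_t$ is integrable, and $\widetilde\tau(zA_t)=\widetilde\tau(zA_1)$ for every central $z\in\widetilde\N$. Finally, \eqref{haagerup} gives $A_{\ee^s}=\ee^s\vartheta_s(A_1)$. Hence
\begin{equation}
\widetilde\tau(\vartheta_s(z)A_1)=\widetilde\tau(\vartheta_s(z)A_{\ee^s})=\ee^s\,\widetilde\tau(\vartheta_s(zA_1))=\widetilde\tau(zA_1),
\end{equation}
and $z\mapsto\widetilde\tau(zA_1)/\widetilde\tau(A_1)$ is the required state.
\end{proof}

\begin{theorem}\label{cycles}
For a factor $\N$ with separable predual the following conditions are equivalent:
\begin{enumerate}
\item[a)] the flow of weights of $\N$ has an invariant normal state;
\item[b)] there are ten distinct faithful states $\phi_k$ and ten measurements $P^{(k)}$, $k\in\ZZ_{10}$, such that
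\begin{equation}\label{ten}
\phi_{k-1}\in\Q_{P^{(k)}},\qquad E_{P^{(k)}}\phi_k=\phi_{k+1};
\end{equation}
\item[c)] a nonempty finite sequence of proper steps leads from some pair of states back to itself;
\item[d)] there are a state $\phi$ and measurements $P^{(1)},\ldots,P^{(m)}$ with $E_{P^{(1)}}\phi\neq\phi$ and $E_{P^{(m)}}\cdots E_{P^{(1)}}\phi=\phi$.
\end{enumerate}
These conditions hold if $\N$ is of type III$_\lambda$ with $0<\lambda\leq1$. They imply that no symmetric distance yields the weak L\"uders rule.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). Take $\omega$ from Lemma \ref{stable}, and write $\omega=\frac1{10}\sum_{x\in\ZZ_{10}}\omega_x$ with mutually orthogonal $\omega_x\sim\omega$. With $p_k$ and $B_k$ from Proposition \ref{classical.cycle}, put
\begin{equation}
\phi_k:=\sum_{x\in\ZZ_{10}}p_k(x)\,\omega_x.
\end{equation}
These states are distinct and faithful. Fix $k$, and let $m_x=6975\,p_{k-1}(x)\in\NN$. Write $\omega_x=m_x^{-1}\sum_{i=1}^{m_x}\omega_{x,i}$ with mutually orthogonal $\omega_{x,i}\sim\omega$. Let $P^{(k)}$ be the averaging measurement of the two families $\{\omega_{x,i}\mid x\in B_k\}$ and $\{\omega_{x,i}\mid x\notin B_k\}$.

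All coefficients of $\phi_{k-1}$ are equal to $1/6975$, so $\phi_{k-1}\in\Q_{P^{(k)}}$. If $B$ is $B_k$ or its complement, the mean coefficient of $\phi_k$ in the corresponding family is $p_k(B)/(6975\,p_{k-1}(B))$. So, for $x\in B$, the coefficient of $\omega_x$ in $E_{P^{(k)}}\phi_k$ is $p_{k-1}(x)p_k(B)/p_{k-1}(B)=p_{k+1}(x)$.

b) $\Rightarrow$ c). By \eqref{ten}, a proper step with pivot $\phi_k$ leads from $\{\phi_{k-1},\phi_k\}$ to $\{\phi_k,\phi_{k+1}\}$.

c) $\Rightarrow$ d). Suppose that all steps in the cycle have the same pivot $\psi$. By \eqref{pythagoras}, the value of $D_1(\psi,\cdot)$ on the other member of the pair then decreases strictly in every step, which is impossible. So the pivot is not constant. After a step with pivot $\psi$ and measurement $P$, the next pivot is $\psi$ or $E_P\psi$. Following the changes of the pivot around the cycle gives d).

d) $\Rightarrow$ a). Expanding each $E_{P^{(j)}}$ by \eqref{twirl} expresses $\phi$ as a finite convex combination of its unitary conjugates. These include all terms in the expansion of $E_{P^{(1)}}\phi$, and one of those differs from $\phi$. So Lemma \ref{flux} applies.

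The last two assertions follow from (S4) and from c).
\end{proof}

\begin{remark}
If a) fails, proper steps generate a strict partial order on pairs of states. Every countable partial order has a strictly monotone map into $(1,2)$, so any countable collection of the strict inequalities \eqref{admits} is satisfied by some metric. An argument that covers all factors of type III$_0$ must therefore use uncountably many inequalities. Ours rests on the following uniform form of recurrence.
\end{remark}

\begin{lemma}\label{recurrence}
Let $S$ be an invertible, nonsingular, conservative transformation of a nonzero $\sigma$-finite measure space $(Y,\nu)$, acting on measures by push-forward. There is a probability measure $w\ll\nu$ such that
\begin{equation}\label{uniform}
\forall C>0\;\;\exists M\in\NN\qquad\sum_{k=1}^MS^kw\geq Cw.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Sigma_M=\sum_{k=1}^MS^k$, and let $\n{\cdot}$ be the total variation norm. If $v\ll\nu$ is a finite positive measure, conservativity says that the density of $\Sigma_Mv$ increases to infinity $v$-almost everywhere. So $\n{(Cv-\Sigma_Mv)_+}\to0$ as $M\to\infty$, for every $C$.

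Starting from any probability measure $w_0\ll\nu$, we construct measures $w_n\geq w_{n-1}$ and integers $M_n>n$ such that
\begin{equation}\label{induction}
\n{w_n-w_{n-1}}\leq2^{-n},\qquad\Sigma_{M_j}w_n\geq jw_n\quad\text{for }1\leq j\leq n.
\end{equation}
Given $w_{n-1}$, choose $\lambda\in(0,1)$ with $\sum_{k=1}^{j+1}\lambda^k\geq j$ for all $j\leq n$. Then choose $M_n>n$ so large that $v:=(nw_{n-1}-\Sigma_{M_n}w_{n-1})_+$ has norm at most $2^{-n}(1-\lambda)$. The measure $v':=\sum_{k\geq1}\lambda^{k-1}S^{-k}v$ has norm at most $2^{-n}$ and satisfies $Sv'=v+\lambda v'$. Hence $S^kv'\geq\lambda^kv'$, and $\Sigma_{M_j}v'\geq v+jv'$ for $j\leq n$. So $w_n:=w_{n-1}+v'$ satisfies \eqref{induction}. The norm limit of $w_n$, after normalisation, satisfies \eqref{uniform}.
\end{proof}

Now let $\N=\N_0\rtimes_\theta\ZZ$ be as in (S5). Let $\mathcal{E}:\N\to\N_0$ be the canonical conditional expectation, let $u\in\N$ be the unitary implementing $\theta$, and define the transformation $T$ of $X$ by $\theta^{-1}(z)=z\circ T$ for central $z$. For $h\in L_1(\N_0,\tau)^+$ put $[h]:=\tau(h\,\mathcal{E}(\cdot))\in\N_\star^+$. Then $\supp[h]=\supp h$, and
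\begin{equation}\label{shift}
u^*[h]u=[\rho\,\theta^{-1}(h)].
\end{equation}
Accordingly, identify the points $(Tx,c)$ and $(x,\rho(x)c)$ of $X\times(0,\infty)$. The quotient is represented by $\Omega=\{(x,c)\mid\rho(x)<c\leq1\}$. The maps $(x,c)\mapsto(x,\ee^{-s}c)$ induce a Borel flow on $\Omega$, which is free once we discard the null set of periodic points of $T$. By (S6), applied to $\log4$ and $\log6$, there is a cross section $Y\subseteq\Omega$ whose return map $S$ divides $c$ by a number $r(y)\in\{4,6\}$.

Only finitely many points of $Y$ lie over each $x$. So $Y$ is a disjoint union of the graphs of countably many Borel functions $c_i:X_i\to(0,1]$, with $X_i\subseteq X$. Transporting $\mu$ to each graph gives a $\sigma$-finite measure $\nu$ on $Y$ without atoms. The map $S$ is invertible, and it is nonsingular because it acts on $x$ piecewise by powers of $T$. It is ergodic because $T$ is, and hence conservative.

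\begin{definition}
A functional $[h]$ is \df{flat} if $h=\sum_ic_ie_i$ with mutually orthogonal projections $e_i\leq1_{X_i}$ in $\N_0$. Its \df{profile} is the finite measure on $Y$ that gives mass $\tau(1_Ac_ie_i)$ to the part of the graph of $c_i$ over $A\subseteq X_i$.
\end{definition}

An orthogonal sum of flat functionals is flat, and its profile is the sum of their profiles.

\begin{lemma}\label{flat}
\begin{enumerate}
\item[a)] Flat functionals with the same profile are equivalent.
\item[b)] Every finite positive measure $v\ll\nu$ is the profile of a flat functional, which can be supported under any given projection equivalent to $\II$ in $\N_0$. Every countable decomposition of a profile into positive measures comes from an orthogonal decomposition of the functional into flat ones.
\item[c)] Let $\chi$ be flat, with a profile $v$ concentrated where $r(y)$ has a fixed value $r$. Then $\chi/r$ is equivalent to every flat functional with profile $Sv/r$.
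\end{enumerate}
\end{lemma}

\begin{proof}
Finite projections of $\N_0$ are classified by their centre valued trace. Since $\N_0$ is of type II$_\infty$, this trace takes every finite measurable value, and under a given projection it takes every smaller value. Applying these facts to each $e_i$ proves a) and b).

For c), cut $\chi$ into countably many orthogonal pieces $[c_i1_Ae_i]$, such that $S(x,c_i(x))=(T^kx,c_j(T^kx))$ for $x\in A$, with $j$ and $k\geq0$ constant on $A$. This means that
\begin{equation}
c_i(x)/r=\rho(x)\rho(Tx)\cdots\rho(T^{k-1}x)\,c_j(T^kx)\qquad\forall x\in A.
\end{equation}
By \eqref{shift}, $r^{-1}[c_i1_Ae_i]=u^{-k}[c_j\theta^k(1_Ae_i)]u^k$. The functional $[c_j\theta^k(1_Ae_i)]$ is flat. The same identity holds for all subsets of $A$, so its profile is $1/r$ times the push-forward by $S$ of the profile of the piece. These profiles add up to $Sv/r$. By a) and b), any flat functional with profile $Sv/r$ is an orthogonal sum of functionals equivalent to the respective pieces of $\chi/r$. Adding the partial isometries proves c).
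\end{proof}

\begin{proposition}\label{IIIzero}
If $\N$ is a type III$_0$ factor with separable predual, then no symmetric distance on $\N^+_{\star1}$ yields the weak L\"uders rule.
\end{proposition}

\begin{proof}
Take $w$ from Lemma \ref{recurrence}. Choose three mutually orthogonal projections equivalent to $\II$ in $\N_0$. Place flat functionals $\alpha$ and $\beta$, each with profile $w$, under the first two, and call the third one $e_\infty$. Repeated halving by Lemma \ref{flat}b), followed by monotone limits, gives flat functionals $\alpha_J\leq\alpha$ and $\beta_J\leq\beta$ with profile $|J|w$ for all intervals $J\subseteq[0,1]$. They are additive in $J$, and orthogonal for disjoint $J$. Define the states
\begin{equation}
\psi_t:=\tfrac12(\alpha_{[0,t]}+\beta_{[0,t]})+\alpha_{(t,1]},\qquad t\in[0,1].
\end{equation}
For $s<t<t'$, the averaging measurement of the family $\{\alpha_{(s,t]},\beta_{(s,t]}\}$ fixes $\psi_{t'}$ and sends $\psi_s$ to $\psi_t$. So a proper step leads from $\{\psi_s,\psi_{t'}\}$ to $\{\psi_s,\psi_t\}$. We claim also that
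\begin{equation}\label{claim}
\text{for }0\leq s<t<1,\text{ finitely many steps lead from }\{\psi_t,\psi_s\}\text{ to }\{\psi_t,\psi_1\}.
\end{equation}
Granting this, a symmetric distance $d$ that yields the rule would satisfy
\begin{equation}
d(\psi_s,\psi_1)>d(\psi_s,\psi_{1/2})>d(\psi_s,\psi_t)\geq d(\psi_t,\psi_1)\qquad\text{for }0\leq s<t<\tfrac12.
\end{equation}
The open intervals with endpoints $d(\psi_s,\psi_{1/2})$ and $d(\psi_s,\psi_1)$, for $0\leq s<\frac12$, would then be nonempty and mutually disjoint. This is impossible, since each contains a rational number.

It remains to prove \eqref{claim}. Put $\varepsilon=t-s$, and choose $M$ with $\frac\varepsilon4\sum_{k=1}^MS^kw\geq w$. Divide $Y$ into finitely many sets, indexed by $\iota$, on which the numbers $r_k:=r(S^{k-1}y)$, $1\leq k\leq M$, are constant. Let $w^\iota$ be the corresponding parts of $w$, and write $\beta_{(s,t]}=\sum_\iota\gamma^\iota$, where the $\gamma^\iota$ are orthogonal and flat, with profiles $\varepsilon w^\iota$. Define integers $n_0^\iota:=1$ and $n_k^\iota:=r_1\cdots r_k/2$, and measures
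\begin{equation}
v_k^\iota:=(n_k^\iota-n_{k-1}^\iota)\,\frac{\varepsilon S^kw^\iota}{2n_k^\iota}\geq\frac\varepsilon4S^kw^\iota,\qquad1\leq k\leq M.
\end{equation}
Since $\sum_{\iota,k}v_k^\iota\geq w$, Lemma \ref{flat}b) provides orthogonal flat decompositions
\begin{equation}
\alpha_{(t,1]}=\sum_{\iota,k}\alpha_k^\iota,\qquad\beta_{(t,1]}=\sum_{\iota,k}\beta_k^\iota,
\end{equation}
in which $\alpha_k^\iota$ and $\beta_k^\iota$ have a common profile, not exceeding $v_k^\iota$. Choose mutually orthogonal flat functionals $\eta_k^\iota$ under $e_\infty$ such that $\beta_k^\iota+\eta_k^\iota$ has profile $v_k^\iota$.

We now omit the index $\iota$, and perform all operations simultaneously for all its values. Applying Lemma \ref{flat}c) $k$ times shows that $\gamma/(2n_k)$ is equivalent to any flat functional with profile $v_k/(n_k-n_{k-1})$. So $2n_k(\beta_k+\eta_k)$ is an orthogonal sum of $n_k-n_{k-1}$ functionals equivalent to $\gamma$. Consequently,
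\begin{equation}
\Gamma_k:=\gamma+\sum_{j=1}^k2n_j(\beta_j+\eta_j),\qquad0\leq k\leq M,
\end{equation}
is the sum of a family $\mathcal{F}_k$ of $n_k$ mutually orthogonal equivalent functionals, one of which is $\gamma$. Let $P^{(k)}$ be the averaging measurement of the families $\mathcal{F}_k$ and $\{\alpha_j,\beta_j\}$, $j>k$, and put $\phi_k:=E_{P^{(k)}}\psi_t$.

The part of $\psi_t$ on the support of $\Gamma_k$ is $\gamma/2$. So $\phi_k$ equals $\Gamma_k/(2n_k)$ on that support, equals $\frac12(\alpha_j+\beta_j)$ on the support of $\alpha_j+\beta_j$ for $j>k$, and agrees with $\psi_t$ elsewhere. In particular $\phi_0=\psi_1$. For $k\geq1$, the state $\phi_k$ contains $\alpha_k$ with coefficient $1$, and
\begin{equation}
\frac{\Gamma_k}{2n_k}=\frac{\Gamma_{k-1}}{2n_k}+\beta_k+\eta_k.
\end{equation}
Thus the coefficients of $\phi_k$ are constant in each of the families $\mathcal{F}_{k-1}$ and $\{\alpha_j,\beta_j\}$, $j\geq k$. This means that $\phi_k\in\Q_{P^{(k-1)}}$. Finally, $\psi_s$ vanishes on the support of $\Gamma_M$, so $\psi_s\in\Q_{P^{(M)}}$. Steps with pivot $\psi_t$ therefore replace $\psi_s$ successively by $\phi_M,\phi_{M-1},\ldots,\phi_0=\psi_1$. This proves \eqref{claim}.
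\end{proof}

\begin{theorem}\label{typeIII}
For a factor $\N$ with separable predual the following conditions are equivalent:
\begin{enumerate}
\item[a)] $\N$ is not of type III;
\item[b)] some metric on $\N^+_{\star1}$ yields the weak L\"uders rule;
\item[c)] some symmetric distance on $\N^+_{\star1}$ yields the weak L\"uders rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{semifinite} gives a) $\Rightarrow$ b), and b) $\Rightarrow$ c) is clear. Condition c) fails in type III$_\lambda$, $0<\lambda\leq1$, by Theorem \ref{cycles}, and in type III$_0$ by Proposition \ref{IIIzero}.
\end{proof}

\section{Discussion}\label{discussion.section}
For density operators, the metrical and the entropic derivations of the weak L\"uders rule give the same answer, and the choice between them may seem a matter of convention. Over general $W^*$-algebras it is not. Local algebras in quantum field theory are, under standard assumptions, of type III$_1$ \cite{BDF}. Over a factor of this type with separable predual, a symmetric distance that yields the rule would have to satisfy
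\begin{equation}
d(\phi_0,\phi_1)>d(\phi_1,\phi_2)>\ldots>d(\phi_9,\phi_0)>d(\phi_0,\phi_1)
\end{equation}
for the ten states of Theorem \ref{cycles}. This excludes even symmetric distances with values in an arbitrary ordered set. Any derivation with the constraints and the generality of \cite{Kostecki} must therefore distinguish the initial state from the final one.

Theorem \ref{cycles} can also be read without reference to distances. In finite dimension, a nonselective measurement that changes a state raises its entropy, so further nonselective measurements cannot restore it. For a factor with separable predual, they can restore some state exactly when the flow of weights has an invariant normal state, and then nine further measurements suffice for a suitable state. By \cite{LSWW}, these are precisely the factors that have an embezzling state.

The results have several limits. They concern exact minimisation, and they need measurements with more than two outcomes. Indeed, \eqref{twirl} gives $\n{\psi-E_P\psi}\leq2(1-1/n)\n{\psi-\phi}$ for $\phi\in\Q_P$, so for $n=2$ the L\"uders state minimises the norm distance over every algebra. The measurements in our cycle have $6975$ outcomes. We have not determined the least number of outcomes or of states that produces an obstruction. The metric of Proposition \ref{semifinite} is discrete and uses the axiom of choice; its role is to show that the continuity assumption in Theorem \ref{typeI} cannot be removed. Finally, Theorem \ref{typeI} holds for all $W^*$-algebras, while Theorems \ref{cycles} and \ref{typeIII} are proved only for factors with separable predual.

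\end{document}
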